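# Resonance Attacks and Rate Lower Bounds for Byzantine-Robust Stochastic ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li and Ling proposed a Byzantine-robust stochastic alternating direction method of multipliers (ADMM) as an alternative to robust stochastic aggregation (RSA). We compare the two for smooth, strongly convex costs with bounded gradient noise, a fixed ADMM parameter, and stepsizes of order $k^{-\gamma}$, $0<\gamma\le1$ (with a large enough constant if $\gamma=1$). Their worst-case asymptotic errors coincide on every problem.

We then assume Lipschitz Hessians and a penalty strong enough to maintain consensus. We study *balanced* attacks, whose running sums are $O(k^{\gamma/2})$ and which cause no asymptotic error. For $\gamma<1$, on every such problem, one Byzantine worker sending a predetermined balanced signal of arbitrarily small amplitude holds the mean squared error of the ADMM's averaged model at $\Omega(k^{-\gamma})$. This order is tight. RSA attains $O(k^{-\min\{1,2\gamma\}})$ under all balanced attacks, so at $\gamma=1/2$ the rates are $k^{-1/2}$ and $k^{-1}$. For the last iterate, a signal that tends to zero forces a leading error constant that grows linearly with the number of regular workers, while that of RSA decays.

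## 1. Introduction

In distributed learning, a master trains a model from the messages of many workers, some of which may be Byzantine and send whatever they like. One defense gives each worker its own model and ties it to the master's by a total variation (TV) penalty, which caps the influence of every message. RSA [2] minimizes the penalized cost by stochastic subgradient steps. Lin, Li and Ling [1] minimize it by a stochastic ADMM in which workers upload clipped dual variables.

The bounds in [1] consist of an asymptotic error and a vanishing term. The latter is $O(1/k)$ for the last iterate with stepsizes of order $1/k$. It is $O(\log k/\sqrt k)$ for averaged iterates with stepsizes of order $1/\sqrt k$, the schedule used in their experiments. The authors also argue informally that the ADMM is less sensitive than RSA to small perturbations, and that oscillating attacks are easy to detect and hard to turn into a drift. They leave the most harmful attacks open.

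We show that small oscillating attacks exploit a weakness of the ADMM that RSA does not have. The dual variables form a lightly damped oscillator. One worker can drive it at resonance, and the clipping then converts the oscillation into a bias.

**Related works.** The closest lower bound is due to Peng, Li and Ling [3] and concerns the asymptotic error of TV-penalized subgradient methods. Asymptotic errors are also bounded below in [4, 5, 6]. Such bounds say nothing about attacks under which this error is zero. The time-coupled attacks of [7, 8] accumulate a small bias, which can be countered by monitoring running sums of messages [9]. Our signals have running sums no larger in order than those of gradient noise.

Upper bounds are known for ADMM with unreliable agents [10] and for stochastic ADMM [11]. The lower bound for averaged ADMM iterates in [12] is deterministic and uses specially built problems without an adversary. The work [13] relates stochastic ADMM to a gradient flow, for smooth regularizers and an ADMM parameter tending to infinity. To our knowledge, no rate separation between the methods of [1] and [2] was known.

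Our upper bound for RSA adapts the averaging analysis of Polyak and Juditsky [14], its nonsmooth extension [15], and Hajek's drift argument [16]. The attack borrows from mechanics. The clipped dual acts as an elastic-plastic spring, whose drift under cyclic loads is called ratcheting, and our energy comparison is modeled on shakedown arguments [17]. Breaking a symmetry with a second harmonic [18] and averaging in a rotating frame [19] are also classical.

**Our contributions.** Throughout, the costs are smooth and strongly convex and the noise is bounded. Items (ii) and (iii) also need Lipschitz Hessians and a consensus margin (Assumptions 3 and 4).

(i) The ADMM and RSA have the same worst-case asymptotic error on every problem (Theorem 1).

(ii) For $\gamma<1$, we determine the worst-case rate of the averaged ADMM under balanced attacks. On every problem it is $\Theta(k^{-\gamma})$, so averaging gains nothing in order over the last-iterate bound. RSA is polynomially faster (Theorems 2 and 3).

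(iii) A vanishing attack forces a last-iterate constant proportional to the dimension and to the number of regular workers, even with exact gradients. It also keeps the regular workers' messages oscillating forever (Theorem 4).

## 2. Problem Formulation

A master, indexed by $0$, communicates with regular workers $1,\dots,r$ and with $q\ge1$ Byzantine workers. Put $N=r+1\ge2$. The master holds a regularizer $f_0$, and worker $i$ holds $f_i(\tilde x)=\mathbb E[F(\tilde x,\xi_i)]$. The goal is the minimizer $\tilde x^*\in\mathbb R^d$ of $\Phi=\sum_{i=0}^r f_i$. Both methods come from the penalized problem

$$\min_{x=(x_0,\dots,x_r)}\ \sum_{i=0}^r f_i(x_i)+\lambda\sum_{i=1}^r\|x_i-x_0\|_1 .$$

For $1\le i\le r$ let $\eta_i^*=-f_i'(\tilde x^*)$, and let $\lambda_0=\max_i\|\eta_i^*\|_\infty$. Write $x^*=(\tilde x^*,\dots,\tilde x^*)$.

The ADMM of [1], with a fixed parameter $\beta>0$, is

$$\begin{aligned}
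x_i^{k+1}&=x_i^k-\alpha_i^k\big(F'(x_i^k,\xi_i^k)+2\eta_i^k-\eta_i^{k-1}\big),\\
x_0^{k+1}&=x_0^k-\alpha_0^k\Big(f_0'(x_0^k)-\sum_{i=1}^r(2\eta_i^k-\eta_i^{k-1})-(2u^k-u^{k-1})\Big),\\
\eta_i^{k+1}&=\mathrm{proj}_\lambda\Big(\eta_i^k+\tfrac\beta2(x_i^{k+1}-x_0^{k+1})\Big).
\end{aligned}\tag{1}$$

Here $\mathrm{proj}_\lambda$ clips each coordinate to $[-\lambda,\lambda]$, and $u^k$ is the sum of the Byzantine messages. RSA is obtained from the first two lines by replacing $2\eta_i^k-\eta_i^{k-1}$ with $\eta_i^k:=\lambda\,\mathrm{sgn}(x_i^k-x_0^k)$, and $2u^k-u^{k-1}$ with $u^k$.

Both methods start at $k=1$ from arbitrary deterministic values, with duals in $[-\lambda,\lambda]^d$. The averaged iterate is $\bar x^k=\frac1k\sum_{t\le k}x^t$. The stepsizes are positive, deterministic, and satisfy

$$\alpha_i^k=\alpha_k+O(\alpha_k^2)\quad(0\le i\le r),\qquad \alpha_k=\frac1{ck^\gamma},\quad c>0,\quad 0<\gamma\le1 .$$

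This covers both schedules of [1].

An *attack* is a sequence $u^k\in[-q\lambda,q\lambda]^d$, where $u^k$ may depend on everything that precedes the samples $\xi^k$. As in [1, 2], $\mathrm{sgn}(0)$ may be any number in $[-1,1]$, so both methods face the same attacks. If only the signs $\pm1$ were available, rounding with error feedback would reproduce any attack up to a difference with bounded running sums. All our statements about RSA tolerate such a difference.

A sequence $u^k$ is *balanced* if, for a deterministic constant $S$,

$$s^k:=\sum_{t<k}u^t\quad\text{satisfies}\quad\|s^k\|\le S\alpha_k^{-1/2}\quad\text{for all }k.$$

This is the scale of gradient noise summed over $1/\alpha_k$ iterations.

## 3. Attack Development

We first motivate the attacks. The proofs do not rely on the approximations made here.

**Resonance.** Let $\bar\eta^k$ and $\bar\eta^*$ be the means of the $\eta_i^k$ and the $\eta_i^*$. Near the optimum, ignoring noise and clipping, (1) gives

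$$\bar\eta^{k+1}-2\bar\eta^k+\bar\eta^{k-1}\approx-\tfrac\beta2\alpha_k\big(N(\bar\eta^k-\bar\eta^*)+u^k\big).$$

This is a forced oscillator. Its angle per iteration and its phase are

$$h_k=\omega\sqrt{\alpha_k},\qquad\theta_k=\sum_{t<k}h_t,\qquad\text{where }\omega=\sqrt{\beta N/2}.$$

A signal proportional to $\sin\theta_k$ increases the amplitude until the duals are clipped.

**Ratcheting.** Let $\ell_i^k=\eta_i^{k-1}+\frac\beta2(x_i^k-x_0^k)-\eta_i^k$ be the amount removed by clipping, with $\ell_i^1=0$. Then, exactly,

$$\frac\beta2\sum_{t=2}^k(x_i^t-x_0^t)=\sum_{t\le k}\ell_i^t+\eta_i^k-\eta_i^1 .\tag{2}$$

If clipping occurs mostly at one end of $[-\lambda,\lambda]$, the disagreement between workers and master has a systematic sign. When the two ends are equally close, a second harmonic breaks the tie.

In both attacks below, one Byzantine worker sends $u^k$ and any others send zero. We write $\mathbf e_1$ for the first unit vector and $\mathbf 1$ for an all-ones vector.

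**Ratchet attack.** $u^k=(a\sin\theta_k+a'\cos2\theta_k)\,\mathbf e_1$, where $0<a\le\lambda/2$ and $|a'|\le(\lambda-\lambda_0)/2$.

**Fading attack.** $u^k=a_k\sin\theta_k\,\mathbf 1$, where $a_k=\min\{\lambda,h_k\log k\}\to0$.

Neither attack observes the samples, the iterates or the other messages.

**Proposition 1 (Running sums).** *The ratchet attack is balanced. The fading attack satisfies $\|s^k\|=O(\log k)$, so it is balanced too.*

*Proof.* See Appendix A.

## 4. Convergence Analysis

**Assumption 1 (Strong convexity and smoothness).** Each $f_i$, $0\le i\le r$, is $\mu$-strongly convex with an $L$-Lipschitz gradient. If $\gamma=1$, then $c<\mu$.

**Assumption 2 (Bounded noise).** The samples are independent across workers and iterations, the stochastic gradients are unbiased, and $\|F'(\tilde x,\xi_i)-f_i'(\tilde x)\|\le\delta$. We allow $\delta=0$.

**Assumption 3 (Lipschitz Hessians).** Each $f_i$ has a Lipschitz continuous Hessian.

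**Assumption 4 (Consensus margin).** $\Delta:=\lambda-\lambda_0-q\lambda/N>0$.

Assumption 1 follows from the hypotheses of Theorem 1 in [1]. The others are stronger than in [1], which requires bounded variance and $\lambda\ge\lambda_0$. If $q\le r$, Assumption 4 holds for all large $\lambda$.

### 4.1. Main Results

We begin with the asymptotic error.

**Theorem 1 (Equal asymptotic errors).** *Let Assumptions 1 and 2 hold, with any $\lambda>0$ and any $q$. Let $x^k$ be generated by either method under an attack $u$. Let $\check x^k$ be generated by RSA from the same samples under an attack $\check u$. If $u-\check u$ is balanced, then $\|x^k-\check x^k\|\to0$ almost surely and in mean square. In particular, the supremum over all attacks of $\limsup_k\mathbb E\|x^k-x^*\|^2$ is the same for both methods.*

*Proof.* See Appendix C.

The worst-case comparison therefore comes down to the vanishing term. Balanced attacks isolate that term.

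**Theorem 2 (Upper bounds).** *Let Assumptions 1–4 hold and let the attack be balanced. For both methods,*

$$\mathbb E\|x^k-x^*\|^2=O(k^{-\gamma}),\qquad\mathbb E\|\bar x^k-x^*\|^2=O(k^{-\gamma}).$$

*For RSA, moreover, $\mathbb E\|\bar x^k-x^*\|^2=O(k^{-\min\{1,2\gamma\}})$.*

*Proof.* See Appendix D.

Our main result shows that the bound for the averaged ADMM is attained on every problem.

**Theorem 3 (Matching lower bound).** *Let Assumptions 1–4 hold and let $\gamma<1$. Fix $a'$ with $|a'|\le(\lambda-\lambda_0)/2$ and*

$$\Gamma:=\max_i\,(\eta_i^*)_1+\min_i\,(\eta_i^*)_1+\frac{2a'}{3N}\ne0 .$$

*There is $a_0>0$ such that, for every $a\in(0,a_0]$, the ADMM under the ratchet attack satisfies*

$$\big\|\mathbb E\bar x_0^k-\tilde x^*\big\|\ \ge\ \frac{\mu a}{8L\omega}\sqrt{\alpha_k}\qquad\text{for all large }k .$$

*Consequently $\mathbb E\|\bar x_0^k-\tilde x^*\|^2=\Theta(k^{-\gamma})$.*

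*Proof.* See Appendix E.

The condition $\Gamma\ne0$ excludes at most one value of $a'$ and places no restriction on the problem. The separation persists for the stepsize-weighted average used in [1].

**Corollary 1.** *Let Assumptions 1–4 hold, let $\gamma=1/2$, and put $z^k=\sum_{t\le k}\alpha_tx_0^t/\sum_{t\le k}\alpha_t$. Under the attack of Theorem 3, the ADMM has $\mathbb E\Phi(z^k)-\Phi(\tilde x^*)=\Theta(k^{-1/2})$. Under every balanced attack, RSA has $\mathbb E\Phi(z^k)-\Phi(\tilde x^*)=O(\log^2k/k)$.*

The ergodic bound of [1] evaluates each local cost at its own local average. Corollary 1 concerns the cost of the master's model. For that cost, the exponent $1/2$ cannot be improved even when the attack causes no asymptotic error.

For $\gamma=1$, Theorem 2 gives $O(1/k)$ for both methods. The next theorem separates them in the constant, and in the order when gradients are exact.

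**Theorem 4 (Last iterate).** *Let Assumptions 1–4 hold and let $0<\gamma\le1$. Under the fading attack, the ADMM satisfies*

$$\limsup_k\frac{\|\mathbb Ex_0^k-\tilde x^*\|^2}{\alpha_k}\ \ge\ \frac{d\,r^2(\lambda-\lambda_0)^2}{(r+1)\beta},\tag{3}$$

*and in every coordinate the upper and lower limits of $\mathbb E\bar\eta^k$ differ by at least $\lambda-\lambda_0$. Under any attack with a deterministic bound $\|s^k\|=O(\log k)$, RSA satisfies*

$$\mathbb E\|x_0^k-\tilde x^*\|^2\le\frac{\delta^2}{(r+1)\mu}\,\alpha_k+O(\alpha_k^2\log^2k).\tag{4}$$

*Proof.* See Appendix F.

In the proof of Theorem 1 of [1], the coefficient of $\alpha_k$ contains the ratio $c_2/(c_0-c)$, in the notation used there. For exact gradients and small $\beta$, this ratio has order $(r+q)d\lambda^2/\beta$. Assumption 4 forces $q\le r$, so (3) has the same order when $\lambda\ge2\lambda_0$. Its growth with $d$, $r$ and $1/\beta$ is thus unavoidable in any bound that assigns no asymptotic error to vanishing attacks.

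### 4.2. Comparison with RSA: A Case Study

**Example 1.** The example in [1] has $d=1$, $r=2$, $q=1$, exact gradients, $f_0(x)=x^2/2$ and $f_1(x)=f_2(x)=(x-1)^2/4$. It uses $\lambda=1/2$, $\beta=1$, $\gamma=1$ and $c=1/8$. Here $\eta_1^*=\eta_2^*=1/4$ and $\Delta=1/12$, so Assumptions 1–4 hold.

The *small value attack* of [1] hurts RSA more than the ADMM because it produces different signals: $u^k=-1/2$ for RSA and $u^k\to-1/4$ for the ADMM. By Theorem 1, sending $-1/2$ to the ADMM removes the advantage. The *large value attack* of [1] produces an alternating signal, which is balanced. Theorem 2 explains the zero asymptotic errors observed there.

Under the fading attack, (3) gives $\limsup_k k|x_0^k-\tilde x^*|^2\ge2/3$ for the ADMM, while the squared error of RSA is $O(\log^2k/k^2)$. The Byzantine messages converge to zero, and the mean regular message keeps oscillating over a range of at least $1/4$. A master that screens for persistent oscillations would therefore suspect a regular worker and clear the attacker.

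## 5. Conclusions

Under the stated assumptions, the Byzantine-robust stochastic ADMM has the same worst-case asymptotic error as RSA. For $\gamma<1$, its averaged model converges polynomially more slowly under the worst balanced attack, and one worker suffices to attain that rate. These lower bounds concern (1) with a fixed $\beta$. We have not analyzed variants in which $\beta$ grows with $k$.

## Appendix A. Proof of Proposition 1

Let $\mathrm i=\sqrt{-1}$, and discard the finitely many terms with $h_t>1$. For $n\in\{1,2\}$,

$$e^{\mathrm in\theta_t}=\frac{e^{\mathrm in\theta_{t+1}}-e^{\mathrm in\theta_t}}{e^{\mathrm inh_t}-1},\qquad\frac1{e^{\mathrm inh_t}-1}=-\frac12-\frac{\mathrm i}2\cot\frac{nh_t}2 .$$

The cotangent is monotone in $t$, so summation by parts gives $\sum_{t<k}e^{\mathrm in\theta_t}=O(1/h_k)$. For the fading attack, the coefficient is eventually $\log t\cdot h_t/(e^{\mathrm ih_t}-1)$. Its size and total variation up to $k$ are $O(\log k)$, because $h/(e^{\mathrm ih}-1)$ is smooth on $[0,1]$. ∎

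## Appendix B. Supporting Lemmas

Constants $C$ and $O(\cdot)$ terms are deterministic and may depend on the problem, the parameters and the attack. The symbol $O_2(\cdot)$ denotes a bound in root mean square. Recursive inequalities are asserted for large $k$. Let $\mathcal F_k$ be the history just before $\xi^k$ is drawn.

Put $b=\beta/2$ and $f(x)=\sum_if_i(x_i)$. Define $Dx=(x_i-x_0)_{i=1}^r$ and $Ju=(u,0,\dots,0)$. Let $P$ be the orthogonal projection onto the consensus subspace $\ker D$, and let $Q=I-P$. In each coordinate, $DD^\top$ is the $r\times r$ matrix $M=I+\mathbf 1\mathbf 1^\top$. Hence $\|Dx\|\ge\|Qx\|$. Also $f'(x^*)+D^\top\eta^*=0$. Write

$$e^k=x^k-x^*,\quad y^k=Dx^k,\quad p^k=\eta^k-\eta^*,\quad g^k=f'(x^k)-f'(x^*),$$

and let $\zeta^k$ be the stacked gradient noise, with $\zeta_0^k=0$.

Let $\kappa=c$ if $\gamma=1$ and $\kappa=0$ otherwise. Then $\kappa<\mu$ and $\alpha_k/\alpha_{k+1}=1+(\kappa+o(1))\alpha_k$.

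**Lemma 1.** *Under Assumptions 1 and 2, the following hold for both methods and every attack.*

*(a) $x^k=O(1)$ and $x^{k+1}-x^k=O(\alpha_k)$.*

*(b) There are $\mathcal F_k$-measurable vectors $\hat e^k=e^k+O(\alpha_k)$ with*

$$\hat e^{k+1}=\hat e^k-\alpha_k\big(g^k+\zeta^k+D^\top p^k-Ju^k\big)+O(\alpha_k^2).\tag{5}$$

*(c) The gap $G^k=\lambda\|y^k\|_1-\langle\eta^k,y^k\rangle\ge0$ is zero for RSA. For the ADMM and all $n\ge1$,*

$$\sum_{t=k}^{k+n-1}G^t\le C(1+n^2\alpha_k).\tag{6}$$

*Proof.* (a) The noise and all messages are bounded. Once $\alpha_i^k\le1/L$, we have $\|e_i^{k+1}\|\le(1-\mu\alpha_i^k)\|e_i^k\|+C\alpha_i^k$. Both claims follow.

(b) Take $\hat e^k=e^k$ for RSA and $\hat e^k=e^k+\alpha_k(D^\top p^{k-1}-Ju^{k-1})$ for the ADMM. Substitute into the updates and use $\alpha_k-\alpha_{k+1}=O(\alpha_k^2)$.

(c) The claim for RSA is immediate. For the ADMM let $\eta'=\lambda\,\mathrm{sgn}(y^k)$. The projection gives $\langle\eta'-\eta^t,\ell^t\rangle\le0$, so

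$$b\langle\eta'-\eta^t,y^t\rangle\le\langle\eta'-\eta^t,\eta^t-\eta^{t-1}\rangle\le\tfrac12\|\eta'-\eta^{t-1}\|^2-\tfrac12\|\eta'-\eta^t\|^2 .$$

By (a), $G^t\le\langle\eta'-\eta^t,y^t\rangle+Cn\alpha_k$ for $k\le t<k+n$. Summing proves (6). ∎

**Lemma 2.** *Let $\psi_k=\alpha_k^j\log^{j'}k$ with $j,j'\ge0$. If $d_k\ge0$ and $d_{k+1}\le(1-A\alpha_k)d_k+B\alpha_k\psi_k$, where $A>j\kappa$ and $B\ge0$, then $\limsup d_k/\psi_k\le B/(A-j\kappa)$.*

*Proof.* The ratio $d'_k=d_k/\psi_k$ satisfies $d'_{k+1}\le(1-(A-j\kappa+o(1))\alpha_k)d'_k+(B+o(1))\alpha_k$, and $\sum\alpha_k=\infty$. ∎

## Appendix C. Proof of Theorem 1

Mark the quantities of the second run with a check. Set

$$\Xi^k=\hat e^k-\check e^k-\alpha_kJ(s^k-\check s^k)=x^k-\check x^k+O(\sqrt{\alpha_k}).$$

By (5),

$$\Xi^{k+1}=\Xi^k-\alpha_k\big(g^k-\check g^k+\zeta^k-\check\zeta^k+D^\top(\eta^k-\check\eta^k)\big)+O(\alpha_k^{3/2}).$$

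Both duals lie in the box $[-\lambda,\lambda]^{rd}$ and $\check G^k=0$. Hence $\langle y^k-\check y^k,\eta^k-\check\eta^k\rangle\ge-G^k$. Strong convexity now gives

$$\|\Xi^{k+1}\|^2\le(1-2\mu\alpha_k)\|\Xi^k\|^2+\alpha_k\big(2G^k+C\sqrt{\alpha_k}+\chi^k\big),$$

where $\chi^k=-2\langle\Xi^k,\zeta^k-\check\zeta^k\rangle$ is a bounded martingale difference.

Unroll this inequality from a large fixed index up to $k$. The term at time $t$ gets weight $\pi_t=\alpha_t\prod_{t<t'<k}(1-2\mu\alpha_{t'})$. Since $\kappa<2\mu$, these weights increase with $t$. They satisfy $\pi_t\le\alpha_{k-1}$, $\sum_t\pi_t\le1/(2\mu)$, and $\pi_t/\pi_{t+1}\to1$. The initial term and $\sum_t\pi_t\sqrt{\alpha_t}$ tend to zero.

Grouping the indices into blocks of a fixed length $n$ and using (6) gives $\sum_t\pi_tG^t\le C/n+o(1)$, with $C$ independent of $n$. So this sum tends to zero uniformly over sample paths. Finally $\sum_t\pi_t^2=O(\alpha_k)$, and Azuma's inequality yields, for every $\varepsilon>0$,

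$$\Pr\big(\|x^k-\check x^k\|>\varepsilon\big)\le C_\varepsilon\exp(-k^\gamma/C_\varepsilon).\tag{7}$$

The Borel–Cantelli lemma and boundedness give both modes of convergence. A signal generated against one method is an admissible attack on the other, so taking $\check u=u$ proves the last claim. ∎

The proof used only (5), boundedness and $\check\eta^k\in\lambda\,\mathrm{sgn}(\check y^k)$ for the second run. If $\lambda\ge\lambda_0$, these hold for $\check x^k=x^*$, $\check\eta^k=\eta^*$, $\check\zeta^k=0$ and $\check u^k=0$. Thus (7) also bounds $\Pr(\|e^k\|>\varepsilon)$ under every balanced attack.

## Appendix D. Proof of Theorem 2

**Step 1: Disagreement.** We show that

$$\mathbb E\|Qe^k\|^4=O(\alpha_k^2)\ \text{ for the ADMM},\qquad\mathbb E\|Qe^k\|^4=O(\alpha_k^4)\ \text{ for RSA}.\tag{8}$$

Since $\langle Qe^t,Ju^t\rangle=-\frac1N\sum_i\langle y_i^t,u^t\rangle$, Assumption 4 gives

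$$\langle Qe^t,D^\top p^t-Ju^t\rangle\ge\Delta\|y^t\|_1-G^t\ge\Delta\|Qe^t\|-G^t .$$

Whenever $L\|e^t\|\le\Delta/2$, it follows from (5) that

$$\|Q\hat e^{t+1}\|^2\le\|Q\hat e^t\|^2-\alpha_t\Delta\|Qe^t\|+2\alpha_tG^t-2\alpha_t\langle Qe^t,\zeta^t\rangle+C\alpha_t^2 .\tag{9}$$

Fix a large $k$. Let $n=\lceil\alpha_k^{-1/2}\rceil$ for the ADMM and $n=1$ for RSA. Put

$$\varrho=n\alpha_k,\quad T=\lfloor k/(2n)\rfloor,\quad k_j=k-(T-j)n,\quad Y_j=\|Q\hat e^{k_j}\|/\varrho\qquad(0\le j\le T).$$

On $[k/2,k]$ we have $\alpha_k\le\alpha_t\le2\alpha_k$. The iterates move by $O(\varrho)$ within a block, so $|Y_{j+1}-Y_j|\le C$. By Lemma 1(c), the sum of $\alpha_tG^t$ over a block is $O(\varrho^2)$.

Let $\varepsilon=\min\{\Delta/(4L),\Delta/(48c)\}$. On the event $\|e^{k_j}\|\le\varepsilon$, summing (9) over a block gives

$$\mathbb E[Y_{j+1}^2\mid\mathcal F_{k_j}]\le Y_j^2-\Delta Y_j+C .$$

As $Y_{j+1}-Y_j\le(Y_{j+1}^2-Y_j^2)/(2Y_j)$, the conditional drift is at most $-\Delta/4$ when $Y_j\ge2C/\Delta$. The increments are bounded. So for a small constant $\tau>0$, on the same event,

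$$\mathbb E[\exp(\tau Y_{j+1})\mid\mathcal F_{k_j}]\le\exp(-\tau\Delta/8)\exp(\tau Y_j)+C .$$

Let $\mathcal E$ be the event that $\|e^{k_j}\|\le\varepsilon$ for all $j$. Iterating gives

$$\mathbb E[\exp(\tau Y_T)1_{\mathcal E}]\le\exp\big(\tau(2\varepsilon/\varrho-\Delta T/8)\big)+C\le1+C,$$

because $T\varrho\ge1/(3c)$. By (7), $\Pr(\mathcal E^c)$ decays faster than any power of $k$. Hence $\mathbb E\|Qe^k\|^4=O(\varrho^4)$, which is (8).

**Step 2: Consensus component.** Let $w^k=P(\hat e^k-\alpha_kJs^k)$ and $\nu_k=\|Qe^k\|+\alpha_k(1+\|s^k\|)$. Then $e^k=w^k+O(\nu_k)$. Since $PD^\top=0$, (5) gives

$$w^{k+1}=w^k-\alpha_kP\big(f'(x^*+w^k)-f'(x^*)+\zeta^k\big)+O(\alpha_k\nu_k).$$

Fix $\mu'\in((\mu+\kappa)/2,\mu)$. Strong convexity and Young's inequality give

$$\|w^{k+1}\|^2\le(1-2\mu'\alpha_k)\|w^k\|^2-2\alpha_k\langle w^k,\zeta^k\rangle+\alpha_k^2\|P\zeta^k\|^2+C\alpha_k\nu_k^2 .\tag{10}$$

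By (8) and balance, $\mathbb E\nu_k^4=O(\alpha_k^2)$. Squaring (10), taking expectations and using Young's inequality again, we get

$$\mathbb E\|w^{k+1}\|^4\le(1-3\mu'\alpha_k)\mathbb E\|w^k\|^4+C\alpha_k^3 .$$

Lemma 2 then yields, for both methods,

$$\mathbb E\|e^k\|^4=O(\alpha_k^2).\tag{11}$$

This proves the last-iterate bound. Minkowski's inequality and $\sum_{t\le k}\sqrt{\alpha_t}=O(k^{1-\gamma/2})$ give the first bound for the average.

**Step 3: Averaging.** Let $H_i=f_i''(\tilde x^*)$ and $H=\sum_{i=0}^rH_i$. By Assumption 3 and (11), $g_i^t=H_ie_i^t+O_2(\alpha_t)$. Summation by parts and (11) give

$$\sum_{t\le k}(\hat e^t-\hat e^{t+1})/\alpha_t=O_2(k^{\gamma/2}).$$

Add the $N$ blocks of (5), which cancels the regular duals. Divide by $\alpha_t$ and sum over $t$. Using $e_i^t=e_0^t+y_i^t$ and balance, we obtain

$$H\sum_{t\le k}e_0^t=-\sum_{i=1}^rH_i\sum_{t\le k}y_i^t-\sum_{t\le k}\sum_{i=1}^r\zeta_i^t+O_2\Big(k^{\gamma/2}+\sum_{t\le k}\alpha_t\Big).\tag{12}$$

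The noise sum is $O_2(\sqrt k)$. For RSA, (8) gives $y^t=O_2(\alpha_t)$. Hence $\sum_{t\le k}e^t=O_2(\sqrt k+k^{1-\gamma})$, which is the last claim. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 1

Consider the ADMM under a balanced attack, and fix one of the $d$ coordinates. Until Step 4 all vectors are restricted to it, so $p^k,\ell^k\in\mathbb R^r$. Suppose that in this coordinate

$$u^k=a_k\sin\theta_k+3N\sigma\cos2\theta_k,$$

with $a_k$ deterministic and bounded. For a constant $R$, define a reference orbit and the deviations from it:

$$\Psi(\theta)=R\cos\theta+\sigma\cos2\theta,\qquad\tilde p^k=p^k-\Psi(\theta_k)\mathbf 1,\qquad\tilde v^k=\frac b{h_k}D\hat e^k-\Psi'(\theta_k)\mathbf 1 .$$

Let $X^k=\mathbb E\,\mathbf 1^\top\tilde p^k$ and $V^k=\mathbb E\,\mathbf 1^\top\tilde v^k$.

**Lemma 3 (Oscillator and energy).** *Under Assumptions 1–4, $\tilde p^k=O(1)$, $\tilde v^k=O_2(1)$, and*

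$$\begin{aligned}
\tilde p^{k+1}&=\tilde p^k+h_k\tilde v^k-\ell^{k+1}+O(h_k^2),\\
\tilde v^{k+1}&=\tilde v^k-\frac{h_k}N\big(M\tilde p^k+a_k\sin\theta_k\,\mathbf 1+D\zeta^k\big)+O_2(h_k^2).
\end{aligned}\tag{13}$$

*Moreover,*

$$\mathcal D_k:=\sum_{t\le k}\mathbb E\langle\ell^t,\tilde p^t\rangle\le-\frac1N\sum_{t<k}a_th_tV^t\sin\theta_t+O\Big(\sum_{t<k}h_t^2\Big).\tag{14}$$

*Proof.* The duals are bounded, and the bound on $\tilde v^k$ follows from (11). The first recursion follows from $p^{k+1}=p^k+by^{k+1}-\ell^{k+1}$ and $y^{k+1}=D\hat e^k+O(h_k^2)$.

For the second, apply $bD/h_{k+1}$ to (5). Use $b\alpha_k/h_k=h_k/N$, $h_k/h_{k+1}=1+O(h_k^2)$, $DJu=-u\mathbf 1$ and $g^k=O_2(h_k)$. The second harmonic cancels because $M\mathbf 1=N\mathbf 1$ and $\Psi''=-\Psi-3\sigma\cos2\theta$.

Define the energy $U^k=\frac12\|\tilde p^k\|^2+\frac N2\langle\tilde v^k,M^{-1}\tilde v^k\rangle$. Note that

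$$\tfrac12\|\tilde p^{k+1}\|^2\le\tfrac12\|\tilde p^{k+1}+\ell^{k+1}\|^2-\langle\ell^{k+1},\tilde p^{k+1}\rangle .$$

Substitute (13). The terms $\pm h_k\langle\tilde p^k,\tilde v^k\rangle$ cancel, and the first-order noise term has mean zero. Thus

$$\mathbb EU^{k+1}\le\mathbb EU^k-\mathbb E\langle\ell^{k+1},\tilde p^{k+1}\rangle-\frac{a_kh_k}NV^k\sin\theta_k+Ch_k^2 .$$

Summing and using $U^k\ge0$ proves (14). ∎

We now prove Theorem 3. Work in the first coordinate, with $a_k=a$ and $\sigma=a'/(3N)$, so that $|\sigma|\le(\lambda-\lambda_0)/12$.

We may assume $\Gamma>0$. Otherwise, reverse the sign of this coordinate and add $\pi$ to every phase. This preserves $a$ and reverses $\sigma$ and $\Gamma$, and a constant phase shift affects nothing below.

Let $i_*$ maximize $\eta_i^*$, and take $R=\lambda-\eta_{i_*}^*-\sigma$. Then $R\ge4|\sigma|$, so $\Psi$ is an increasing function of $\cos\theta$, with range $[-R+\sigma,R+\sigma]$. Therefore

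$$-\lambda+\Gamma\le\eta_i^*+\Psi(\theta)\le\lambda\quad\text{for all }i,\theta,\qquad\eta_{i_*}^*+\Psi(0)=\lambda .\tag{15}$$

Define the total clipping and the clipping at the lower end by

$$\mathcal L_k=\sum_{t\le k}\mathbb E\|\ell^t\|_1,\qquad\mathcal L_k^-=\sum_{t\le k}\sum_i\mathbb E\max\{-\ell_i^t,0\}.$$

If $\ell_i^t>0$ then $\eta_i^t=\lambda$, and if $\ell_i^t<0$ then $\eta_i^t=-\lambda$. So (15) implies

$$\Gamma\mathcal L_k^-\le\mathcal D_k .\tag{16}$$

Note that $\theta_k\asymp k^{1-\gamma/2}$ and $\sum_{t<k}h_t^2=o(\theta_k)$. Below, $K$ denotes constants that do **not** depend on $a$. The $o(\cdot)$ terms may depend on $a$.

**Step 1: The total clipping is at least of order $a\theta_k$.** Let $Z^k=\mathbb E\tilde p_{i_*}^k-X^k/r$ and $W^k=\mathbb E\tilde v_{i_*}^k-V^k/r$. Define the bounded complex sequences

$$\mathcal X^k=e^{\mathrm i\theta_k}(X^k+\mathrm iV^k),\qquad\mathcal Z^k=e^{\mathrm i\theta_k/\sqrt N}(Z^k+\mathrm i\sqrt N\,W^k).$$

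The matrix $M/N$ has eigenvalue $1$ on $\mathbf 1$ and $1/N$ on its orthogonal complement. Taking expectations in (13) therefore gives

$$\begin{aligned}
\mathcal X^{k+1}-\mathcal X^k&=-\mathrm i\frac{ra}Nh_ke^{\mathrm i\theta_k}\sin\theta_k-e^{\mathrm i\theta_{k+1}}\mathbb E\,\mathbf 1^\top\ell^{k+1}+O(h_k^2),\\
|\mathcal Z^{k+1}-\mathcal Z^k|&\le2\,\mathbb E\|\ell^{k+1}\|_1+O(h_k^2).
\end{aligned}\tag{17}$$

Sum the real part of the first line, and use $\sum_{t<k}h_t\sin^2\theta_t=\theta_k/2+o(\theta_k)$. This gives

$$\mathcal L_k\ \ge\ \sum_{t\le k}\cos\theta_t\,\mathbb E\,\mathbf 1^\top\ell^t\ =\ \frac{ra}{2N}\theta_k+o(\theta_k).\tag{18}$$

**Step 2: The attack supplies little energy to the deviation.** Call a quantity *controlled* if its modulus is at most $K(a\theta_k+\mathcal L_k)+o(\theta_k)$. By (17), the total variations of $\mathcal X$ and $\mathcal Z$ up to time $k$ are controlled. We have

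$$-V^t\sin\theta_t=\tfrac12\mathrm{Re}\,\mathcal X^t-\tfrac12\mathrm{Re}\big(e^{-2\mathrm i\theta_t}\mathcal X^t\big).$$

Since $h_te^{-2\mathrm i\theta_t}=\frac{\mathrm i}2(e^{-2\mathrm i\theta_{t+1}}-e^{-2\mathrm i\theta_t})+O(h_t^2)$, summation by parts shows that $\sum_{t<k}h_te^{-2\mathrm i\theta_t}\mathcal X^t$ is controlled.

Let $t_n$ be the first index with $\theta_{t_n}\ge2\pi n$, so that $\theta_{t_n}=2\pi n+o(1)$. Replacing $\mathcal X^t$ by $\mathcal X^{t_n}$ on each $[t_n,t_{n+1})$ also causes a controlled error. Hence

$$-\sum_{t<k}h_tV^t\sin\theta_t=\pi\sum_{n:\,t_n\le k}X^{t_n}+\text{a controlled term}.$$

By (15), $\tilde p_{i_*}^{t_n}=\eta_{i_*}^{t_n}-\lambda+o(1)\le o(1)$. Thus $X^{t_n}\le-rZ^{t_n}+o(1)$. Moreover,

$$\sum_{n:\,t_n\le k}Z^{t_n}=\mathrm{Re}\sum_{n:\,t_n\le k}e^{-2\pi\mathrm in/\sqrt N}\mathcal Z^{t_n}+o(\theta_k).$$

Because $0<1/\sqrt N<1$, the partial sums of $e^{-2\pi\mathrm in/\sqrt N}$ are bounded in terms of $N$ alone. Summation by parts shows that the last sum is controlled. Substituting into (14), we conclude that

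$$\mathcal D_k\le Ka(a\theta_k+\mathcal L_k)+o(\theta_k).\tag{19}$$

**Step 3: Almost all clipping is at the upper end.** We have $\langle\ell^t,p^t\rangle\ge(\lambda-\lambda_0)\|\ell^t\|_1$ and $p^t=\tilde p^t+\Psi(\theta_t)\mathbf 1$. Together with the equality in (18), this gives

$$(\lambda-\lambda_0-|\sigma|)\mathcal L_k\le\mathcal D_k+R\frac{ra}{2N}\theta_k+o(\theta_k).$$

Insert (19). For small $a$, the term $Ka\mathcal L_k$ can be absorbed on the left, so $\mathcal L_k\le Ka\theta_k+o(\theta_k)$. Then (16) and (19) give

$$\mathcal L_k^-\le Ka^2\theta_k+o(\theta_k).\tag{20}$$

**Step 4: Bias at the master.** In each of the other coordinates, apply Lemma 3 with $a_k=\sigma=R=0$. It shows that $\sum_{t\le k}\mathbb E\|\ell^t\|_1=o(\theta_k)$ there.

Take expectations in (12). Its remainder is $o(\theta_k)$ because $\gamma<1$. Using (2) and $\mu\le(H_i)_{11}\le L$, we get

$$-\mathbf e_1^\top H\sum_{t\le k}\mathbb Ee_0^t\ \ge\ \frac1b\big(\mu\mathcal L_k-2L\mathcal L_k^-\big)-o(\theta_k).$$

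Now apply (18) and (20), and recall that $bN=\omega^2$. For all sufficiently small $a$ and then all large $k$,

$$-\mathbf e_1^\top H\sum_{t\le k}\mathbb Ee_0^t\ \ge\ \frac{\mu ra}{4\omega}\sum_{t\le k}\sqrt{\alpha_t}.\tag{21}$$

Since $\|H\|\le NL\le2rL$ and $\sum_{t\le k}\sqrt{\alpha_t}\ge k\sqrt{\alpha_k}$, the bound on the bias follows. Jensen's inequality and Theorem 2 give the order of the mean squared error. ∎

*Proof of Corollary 1.* Summation by parts gives

$$\sum_{t\le k}\alpha_te_0^t=\alpha_k\sum_{t\le k}e_0^t+\sum_{n<k}(\alpha_n-\alpha_{n+1})\sum_{t\le n}e_0^t ,$$

with nonnegative coefficients. For the ADMM, (21) shows that the mean of this vector has norm $\Omega(\sum_{t\le k}\alpha_t^{3/2})=\Omega(k^{1/4})$. By (11), the vector is $O_2(k^{1/4})$. For RSA, $\sum_{t\le n}e_0^t=O_2(\sqrt n)$, so the vector is $O_2(\log k)$. Divide by $\sum_{t\le k}\alpha_t\asymp\sqrt k$ and use $\Phi(z)-\Phi(\tilde x^*)\asymp\|z-\tilde x^*\|^2$. ∎

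## Appendix F. Proof of Theorem 4

**Step 1: ADMM.** Fix a coordinate, and apply Lemma 3 with $\sigma=0$ and $R=\lambda-\lambda_0$. The reference orbit $\eta_i^*+\Psi$ stays in $[-\lambda,\lambda]$, so $\mathcal D_k\ge0$. For a real sequence $\varphi^t$, define the weighted mean

$$[\varphi]_k=\sum_{t<k}a_th_t\varphi^t\Big/\sum_{t<k}a_th_t .$$

The denominator diverges and $a_t/h_t\to\infty$. Therefore (14) gives

$$\limsup_k\,[V\sin\theta]_k\le0 .\tag{22}$$

Since $a_t$ is eventually decreasing, summation by parts gives the following rule. If $\varphi^t$ is bounded and $\varphi^{t+1}-\varphi^t=h_t\psi^t+o(h_t)$, then $[\psi]_k\to0$.

Let $B^t=h_t^{-1}\sum_{i=0}^r\mathbb E\hat e_i^t$. By (5), (11) and $u^t\to0$, this sequence is bounded and has increments $o(h_t)$. By (13), $V^{t+1}-V^t=-h_tX^t+o(h_t)$. Apply the rule to $\sin\theta$, $\sin2\theta$, $B\cos\theta$ and $V\cos\theta$. We obtain

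$$[\cos\theta]_k\to0,\quad[\sin^2\theta]_k\to\tfrac12,\quad[B\sin\theta]_k\to0,\quad[X\cos\theta+V\sin\theta]_k\to0 .\tag{23}$$

By definition,

$$V^t=bB^t-\omega\,\mathbb Ee_0^t/\sqrt{\alpha_t}+rR\sin\theta_t+o(1).$$

Thus (22) and (23) give $\liminf_k[\omega\sin\theta\;\mathbb Ee_0/\sqrt\alpha\,]_k\ge rR/2$. The Cauchy–Schwarz inequality yields

$$\liminf_k\big[(\mathbb Ee_0)^2/\alpha\big]_k\ge\frac{r^2R^2}{2\omega^2}=\frac{r^2R^2}{N\beta}.$$

Summing over the $d$ coordinates proves (3).

Next, $\mathbb E\bar\eta^t=\bar\eta^*+R\cos\theta_t+X^t/r$. So (22) and (23) give $\liminf_k[\cos\theta\;\mathbb E\bar\eta]_k\ge R/2$. This remains true after subtracting from $\mathbb E\bar\eta^t$ the midpoint of its upper and lower limits. Those limits must therefore differ by at least $R$.

**Step 2: RSA.** By (8), $\mathbb E\nu_k^2=O(\alpha_k^2\log^2k)$. Independence across workers gives $\mathbb E\|P\zeta^k\|^2\le\delta^2$. Take expectations in (10), and apply Lemma 2 separately to the two forcing terms of the resulting linear recursion. Since $\mu'>\kappa$, this gives

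$$\mathbb E\|w^k\|^2\le\frac{(1+o(1))\delta^2}{2\mu'-\kappa}\alpha_k+O(\alpha_k^2\log^2k).$$

Finally, $\|e_0^k\|\le\|w^k\|/\sqrt N+C\nu_k$ and $2\mu'-\kappa>\mu$. Young's inequality gives (4). ∎

## References

[1] F. Lin, W. Li, and Q. Ling, "Stochastic Alternating Direction Method of Multipliers for Byzantine-Robust Distributed Learning," *arXiv*: 2106.06891, 2021.

[2] L. Li, W. Xu, T. Chen, G. Giannakis, and Q. Ling, "RSA: Byzantine-Robust Stochastic Aggregation Methods for Distributed Learning from Heterogeneous Datasets," *Proceedings of AAAI*, 2019.

[3] J. Peng, W. Li, and Q. Ling, "Byzantine-Robust Decentralized Stochastic Optimization with Stochastic Gradient Noise-Independent Learning Error," *arXiv*: 2308.05292, 2023.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-Robust Learning on Heterogeneous Datasets via Bucketing," *Proceedings of ICLR*, 2022.

[5] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust Distributed Learning: Tight Error Bounds and Breakdown Point under Data Heterogeneity," *Proceedings of NeurIPS*, 2023.

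[6] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-Robust Distributed SGD: A Unified Analysis and Tight Error Bounds," *arXiv*: 2604.10179, 2026.

[7] G. Baruch, M. Baruch, and Y. Goldberg, "A Little Is Enough: Circumventing Defenses for Distributed Learning," *Proceedings of NeurIPS*, 2019.

[8] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from History for Byzantine Robust Optimization," *Proceedings of ICML*, 2021.

[9] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine Stochastic Gradient Descent," *Proceedings of NeurIPS*, 2018.

[10] Q. Li, B. Kailkhura, R. Goldhahn, P. Ray, and P. K. Varshney, "Robust Decentralized Learning Using ADMM with Unreliable Agents," *arXiv*: 1710.05241, 2017.

[11] H. Ouyang, N. He, and A. Gray, "Stochastic ADMM for Nonsmooth Optimization," *arXiv*: 1211.0632, 2012.

[12] K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, "ADMM Fails to Achieve an $O(K^{-1})$ Ergodic KKT Residual Bound," *arXiv*: 2608.16610, 2026.

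[13] X. Zhou, H. Yuan, C. J. Li, and Q. Sun, "Stochastic Modified Equations for Continuous Limit of Stochastic ADMM," *arXiv*: 2003.03532, 2020.

[14] B. T. Polyak and A. B. Juditsky, "Acceleration of Stochastic Approximation by Averaging," *SIAM Journal on Control and Optimization*, vol. 30, no. 4, pp. 838–855, 1992.

[15] D. Davis, D. Drusvyatskiy, and L. Jiang, "Asymptotic Normality and Optimality in Nonsmooth Stochastic Approximation," *arXiv*: 2301.06632, 2023.

[16] B. Hajek, "Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications," *Advances in Applied Probability*, vol. 14, no. 3, pp. 502–525, 1982.

[17] W. T. Koiter, "General Theorems for Elastic-Plastic Solids," *Progress in Solid Mechanics*, vol. 1, North-Holland, 1960.

[18] P. Hänggi and F. Marchesoni, "Artificial Brownian Motors: Controlling Transport on the Nanoscale," *Reviews of Modern Physics*, vol. 81, pp. 387–442, 2009.

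[19] G. Huang and S. B. Kuksin, "Averaging and Mixing for Stochastic Perturbations of Linear Conservative Systems," *Russian Mathematical Surveys*, vol. 78, no. 4, pp. 585–633, 2023.
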